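# Θ(log |S|) Schedule Points Are Necessary and Sufficient to Solve eGUBS to a Fixed Accuracy from Every State

Claude

*Autonomous unpublished manuscript*

## Abstract

The eGUBS criterion balances cost against probability-to-goal in Stochastic Shortest Path problems (SSPs), and its optimal policies depend on the accumulated cost. To save memory, Freire, Delgado, and Reis store a short list of stationary policies and switch between them at $M$ accumulated costs, the schedule points. We ask how large $M$ must be, in the worst case over SSPs with $n$ states, for such a policy to be $\varepsilon$-optimal from every initial state. For each fixed small $\varepsilon$ the answer is $\Theta(\log n)$. We prove that: (*i*) with $o(\log n)$ points the loss can approach $K_g/(2K_g+1)$, where $K_g$ is the goal utility, however the points and the stationary policies are chosen; (*ii*) for $K_g\ge1$ and small $\varepsilon$, $\Omega(\varepsilon^{-1}\log(\varepsilon^2n))$ points can be necessary; (*iii*) $O(\varepsilon^{-2}\log n)$ randomly drawn points suffice, for all positive costs and all negative risk factors $\lambda$; and (*iv*) for integer costs, deterministic policies, $K_g\ge1$ and fixed small $\varepsilon$, the answer is $\Theta(\min\{\log n,1/|\lambda|\})$. The exact dependence on $\varepsilon$ is left open.

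## 1 Introduction

When an SSP (Bertsekas and Tsitsiklis 1991) has dead ends, a cheaper route to the goal may also be a riskier one. The GUBS criterion (Freire and Delgado 2017) settles this conflict by adding a utility for reaching the goal to a decreasing utility of the cost. Freire, Delgado, and Reis (2019) studied the exponential case, eGUBS. They showed that an optimal policy becomes stationary once the accumulated cost passes a value $C_{max}$, and their eGUBS-VI algorithm stores one stationary policy for each cost below that value.

This table can be very large, so they also proposed to let the policy change only at $M$ schedule points. They compared four ways of choosing the points: exhaustive search, greedy search, uniform spacing and an initial dense segment. On their river problem, five greedily chosen points were almost optimal. They gave no bound on the number of points needed in general.

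Later work on eGUBS added heuristic search from a given initial state (Crispino, Freire, and Delgado 2023). Eventually stationary optimal policies are also known for sums of differently discounted rewards (Feinberg and Shwartz 1994; Carmon and Shwartz 2009) and for one-switch utilities (Liu and Koenig 2008). Bahmani et al. (2026) bound the non-stationary prefix by a polynomial when the discount factors are well spaced. These results concern how late a policy may still change. For eGUBS with integer costs, truncating the prefix gives an $\varepsilon$-optimal policy with about $\ln(1/\varepsilon)/|\lambda|$ points, which is unbounded as the risk factor $\lambda$ tends to zero. We know of no published lower bound on the size of an $\varepsilon$-optimal schedule.

In this paper we determine how far schedules can compress a policy that, like the exact output of eGUBS-VI, must serve every initial state. At fixed accuracy, the worst-case number of points is logarithmic in the number of states. The lower bound allows an arbitrary stationary policy between consecutive points, so it covers the four strategies above and any future strategy that uses the same representation.

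The main hard instance is a corridor in which an early agent should hurry and a late agent should be careful. A stationary policy cannot widen the cost difference between two runs, and each schedule point widens it by at most a constant factor. With few points, the agent's behavior therefore varies almost continuously with its starting position, and some agent pays both the risk and the delay. This is a quantitative form of the continuity argument known as metastability or Buridan's principle (Marino 1981; Lamport 2012).

The upper bound replaces accumulated cost by memoryless clocks. That device is familiar from option pricing (Carr 1998) and from phase-type approximations in planning (Younes and Simmons 2004). We add a concentration inequality, which shows that a single draw of the clocks can be stored as a schedule and used for all states.

## 2 Stochastic Shortest Path Problem

An SSP is a tuple $\langle\mathcal S,\mathcal A,P,c,\mathcal G\rangle$ with finite sets of states and actions, transition probabilities $P(s,a,s')$, costs $c(s,a)>0$ and goal states $\mathcal G$. A run ends when it reaches a goal. A *start* is a pair $(s,C)$ of a state and a cost already paid. We write $T$ for the accumulated cost on reaching a goal, including $C$, and set $T=\infty$ if no goal is reached.

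### 2.1 The GUBS and eGUBS Criteria

**Definition 1 (GUBS and eGUBS).** Let $K=K_g>0$, and let $u$ be continuous and decreasing, with $u(0)=1$ and $u(C)\to0$ as $C\to\infty$. The GUBS value of a policy $\pi$ is
$$V^\pi(s,C)=\mathrm E^\pi_{s,C}\big[(K+u(T))\,\mathbf 1\{T<\infty\}\big].$$
The eGUBS criterion is the case $u(C)=e^{\lambda C}$ with $\lambda<0$.

Let $V^*$ be the supremum of $V^\pi$ over all history-dependent randomized policies. Let $P^*(s)$ be the maximal probability-to-goal. Some deterministic stationary policy attains $P^*$ at every state (Puterman 1994, Section 7.2), and we call it a MAXPROB policy.

### 2.2 Policy Schedules

**Definition 2 ($M$-Point Policy).** A schedule $0\le\tau_1<\dots<\tau_M$ divides the accumulated costs into the intervals $[0,\tau_1],(\tau_1,\tau_2],\dots,(\tau_M,\infty)$. An $M$-point policy consists of a schedule and one stationary policy per interval. At each step it follows the stationary policy of the interval that contains the accumulated cost. The stationary policies may be deterministic, or randomized with independent randomness at each step.

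The deterministic case is the piecewise-stationary representation of Freire, Delgado, and Reis (2019).

**Definition 3 (Loss).** The loss of $\pi$ at $s$ is $V^*(s,0)-V^\pi(s,0)$. Its maximum over $s\in\mathcal S$ is $\mathrm{Loss}(\pi)$.

Since $V^*\le KP^*+1$, a MAXPROB policy has loss at most 1 without using any schedule point.

## 3 Lower Bounds on the Number of Schedule Points

All SSPs in this section have two actions, one goal and one dead end. Given $0<a<b$ and $p\in(0,1)$, we use two kinds of states, each with a designated successor.

- At a *waiting state*, both actions have the same cost and move to the successor.
- At a *choice state*, the action *slow* costs $b$ and moves to the successor. The action *fast* costs $a$, and moves to the successor with probability $p$ and to the dead end otherwise.

### 3.1 The Corridor Problem

**Definition 4 (Corridor).** A corridor is a sequence of states
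$$e_L\to\dots\to e_1\to e_0=s_0\to s_1\to\dots\to s_N,$$
where $e_1,\dots,e_L$ are waiting states of cost $a$ and $s_0,\dots,s_{N-1}$ are choice states. We write $R=b/a$.

A run from $(e_k,0)$ enters $s_0$ with accumulated cost $ka$. Fix an $M$-point policy, possibly randomized. Take independent uniform variables $U_0,\dots,U_{N-1}$, and let the policy choose *slow* at $s_i$ when $U_i$ is below the prescribed probability. A *failure-free run* is a run generated in this way with every *fast* action succeeding.

**Lemma 1 (Bounded Amplification).** *Suppose two failure-free runs start at the same state $s_i$ with accumulated costs that differ by $D_0$, and use the same $U_i,\dots,U_{N-1}$. Then their cost difference $D'$ at $s_N$ satisfies*
$$D'+a\le R^M(D_0+a).$$

*Proof.* Compare the runs state by state, and let $\ell\le h$ be their two costs. If both costs lie in one interval, the runs take the same action and the difference does not change. Otherwise $[\ell,h)$ contains a schedule point, and we charge the step to the smallest such point. A charged step increases the difference by at most $b-a$.

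The value $\ell$ grows by at least $a$ at every step. Hence the charged points are non-decreasing, and the charged steps form at most $M$ successive groups, one per point.

Let $D$ be the difference at the first step charged to $\tau$. At that step $\tau-\ell<D$, so at most $D/a+1$ steps are charged to $\tau$. After them the difference is at most
$$D+(D/a+1)(b-a)=R(D+a)-a.$$
Each group therefore multiplies the difference plus $a$ by at most $R$. □

Let $F_k$ be the fraction of the $N$ choice states at which the failure-free run from $(e_k,0)$ chooses *slow*. Define
$$\zeta=\frac{4R^{M+1}}{(R-1)\sqrt N}.\tag{1}$$

**Lemma 2 (Intermediate Behavior).** *For every $f\in(0,1)$, at least one of the following holds:*

- *(A) $\mathrm E(f-F_0)^+\le\zeta$;*
- *(B) $\mathrm E(F_L-f)^+\le\zeta$;*
- *(C) $\mathrm E|F_k-f|\le\zeta$ for some $k$.*

*Proof.* Put $\Lambda=2R^{M+1}/(R-1)$, so that $\zeta=2\Lambda/\sqrt N$. The run from $e_k$ reaches $s_N$ with cost $(k+N)a+(b-a)NF_k$. Lemma 1 with $D_0=a$ gives
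$$(b-a)N|F_{k+1}-F_k|\le D'+a\le 2aR^M.$$
Thus $|\mathrm EF_{k+1}-\mathrm EF_k|\le\Lambda/N$.

Changing only $U_i$ changes the cost at $s_{i+1}$ by at most $b-a$. By Lemma 1 it changes the cost at $s_N$ by at most $bR^M$, and so it changes $F_k$ by at most $\Lambda/N$.

A function of independent variables that changes by at most $d_i$ with its $i$-th argument has variance at most $\frac14\sum_i d_i^2$ (Boucheron, Lugosi, and Massart 2013, Corollary 3.2). Therefore
$$\mathrm E|F_k-\mathrm EF_k|\le\Lambda/\sqrt N.$$

If $\mathrm EF_0\ge f$, then (A) holds. If $\mathrm EF_L\le f$, then (B) holds. Otherwise the means cross $f$, so some $k$ has $|\mathrm EF_k-f|\le\Lambda/N$, and (C) holds. □

### 3.2 A Large Loss for Every Utility

The first lower bound does not need the utility to be exponential.

**Theorem 1 (Logarithmic Lower Bound).** *Fix $u$ and $K$ as in Definition 1, and fix $0<\varepsilon<K/(2K+1)$. There is $\gamma>0$ such that, for all sufficiently large $n$, some SSP with at most $n$ states and rational costs has the following property. Every $M$-point policy with loss at most $\varepsilon$, deterministic or randomized, has $M\ge\gamma\ln n$.*

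*Proof.* Let $\varepsilon^*=K/(2K+1)$, $Q=2K/(2K+1)$ and $\eta=(\varepsilon^*-\varepsilon)/4$. Then
$$Q(K+1)=K+\varepsilon^*,\qquad QK=K-\varepsilon^*.$$
Choose, in this order:

- $f\in(0,1/2)$ with $Q^{1-2f}K\le QK+\eta$;
- a rational $\alpha>0$ with $u(\alpha)\ge1-\eta$;
- an integer $R\ge2$ with $u(R\alpha f/2)\le\eta$.

Take the corridor with $a=\alpha/N$, $b=Ra$, $p=Q^{1/N}$ and $L=RN$, and let $s_N$ be the goal. It has $(R+1)N+2$ states. The value of the policy at $e_k$ is
$$\mathrm E\Big[Q^{1-F_k}\Big(K+u\big(ka+\alpha+(R-1)\alpha F_k\big)\Big)\Big].$$
The quantity inside the expectation is at most $K+1$. The term $u(\cdot)$ is at most $\eta$ whenever $F_k\ge f/2$ or $k=L$. We apply Lemma 2 and Markov's inequality, and write $\xi=2(K+1)\zeta/f$.

In case (A), we have $F_0\ge f/2$ except with probability at most $2\zeta/f$. The value at $e_0$ is then at most $K+\eta+\xi$. Always choosing *fast* earns $Q(K+u(\alpha))\ge K+\varepsilon^*-\eta$.

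In case (B), with $k=L$, and in case (C), we have both $F_k\le2f$ and $u(\cdot)\le\eta$, except with probability at most $2\zeta/f$. The value at $e_k$ is then at most
$$Q^{1-2f}K+\eta+\xi\le K-\varepsilon^*+2\eta+\xi.$$
Always choosing *slow* earns at least $K$.

In every case the loss is at least $\varepsilon^*-2\eta-\xi=\varepsilon+2\eta-\xi$. A loss of at most $\varepsilon$ thus forces $\zeta\ge\eta f/(K+1)$. By (1) we have $\zeta\le8R^M/\sqrt N$, so $M\ge\frac12\log_RN-O(1)$. The constants do not depend on $N$, and we take $N=\lfloor(n-2)/(R+1)\rfloor$. □

For $K\ge1$ the threshold $K/(2K+1)$ is at least $1/3$. In the worst case, therefore, $o(\log n)$ points improve on the trivial guarantee of a MAXPROB policy by at most a factor $3+o(1)$.

### 3.3 Dependence on the Accuracy

From here on the criterion is eGUBS. To make each schedule point less useful we take $R$ close to 1. A final decision keeps the loss of an undecided run proportional to $R-1$.

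**Definition 5 (Exit State).** At an exit state, the action *risky* costs $a$ and reaches the goal with probability $q$, and the dead end otherwise. The action *safe* costs $a+H$ and reaches the goal surely. We write $\kappa=e^{\lambda H}$ and $w=|\lambda|(b-a)$.

Consider a start from which the successors lead to an exit state through $m$ choice states and any number of waiting states. A plan that chooses *slow* $X$ times and then *risky* has cost utility $y(X)=y(0)e^{-wX}\le1$ when it succeeds. The values of this plan, and of the same plan ending with *safe*, are
$$V_r(X)=p^{m-X}q\,\big(K+y(X)\big),\qquad V_s(X)=p^{m-X}\big(K+\kappa y(X)\big).$$
Any policy has value at most $\mathrm E\max\{V_r(X),V_s(X)\}$, where $X$ counts the *slow* actions in its failure-free run. Also, $V^*\ge\max\{V_r(0),V_s(m)\}$.

**Lemma 3 (Price of Mixing the Actions).** *Suppose that $K\ge1$, $q\ge1/2$, $\kappa\le1/20$, $mw\le1/8$ and $p=e^{-w/(5K)}$. For $0\le X\le m$:*

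1. *$V_s(X)\le V_s(m)-(m-X)w/12$;*
2. *if $y(X)\ge1/2$, then $V_r(X)\le V_r(0)-Xw/12$.*

*Proof.* Treat $X$ as a real variable, and note that $p^{m-X}\ge e^{-1/40}\ge39/40$. Then
$$V_s'=p^{m-X}w\Big(\frac{K+\kappa y}{5K}-\kappa y\Big)\ge\frac{39}{40}\Big(\frac15-\frac1{20}\Big)w\ge\frac w{12}.$$
If $y(X)\ge1/2$, then $y\ge1/2$ throughout $[0,X]$. On that interval,
$$-V_r'=p^{m-X}qw\Big(y-\frac{K+y}{5K}\Big)\ge\frac{39}{40}\cdot\frac12\cdot\frac{4y-1}{5}\,w\ge\frac w{12}.$$
Integrating gives both statements. □

**Theorem 2 (Lower Bound for Small Loss).** *Consider eGUBS with any $\lambda<0$ and $K\ge1$. Let $0<\varepsilon\le1/384$ and $n\ge12$. There is an SSP with at most $n$ states and positive real costs in which every $M$-point policy with loss at most $\varepsilon$, deterministic or randomized, has*
$$M\ge\frac{\ln(\varepsilon^2n)}{768\,\varepsilon}.$$

*Proof.* Let $N=\lfloor(n-3)/9\rfloor$, so that $n\le20N$. Take a corridor in which $s_N$ is an exit state, with
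$$a=\frac1{8|\lambda|N},\quad R=1+384\varepsilon,\quad L=8N,\quad q=\frac K{K+1/2},\quad H=\frac3{|\lambda|},$$
and with $p$ as in Lemma 3. It has $9N+3$ states. Since $Nw=48\varepsilon\le1/8$, $q\ge2/3$ and $\kappa=e^{-3}<1/20$, Lemma 3 applies. Moreover,
$$V_r(X)-V_s(X)=p^{N-X}\Big(q\big(y(X)-\tfrac12\big)-\kappa y(X)\Big).\tag{2}$$

By (2), $V_r(X)\ge V_s(X)$ implies $y(X)>1/2$. Lemma 3 therefore bounds whichever of the two values is larger. As $Nw/12=4\varepsilon$, we obtain three estimates.

- At every $e_k$, the loss is at least $4\varepsilon\,\mathrm E\min\{F_k,1-F_k\}$.
- From $e_0$ we always have $y(X)\ge e^{-3/8}>2/3$, so (2) is positive. The loss is at least $4\varepsilon\,\mathrm EF_0$.
- From $e_L$ we always have $y(X)\le e^{-1}<1/2$, so (2) is negative. The loss is at least $4\varepsilon\,\mathrm E(1-F_L)$.

With $f=1/2$, each case of Lemma 2 gives a loss of at least $4\varepsilon(1/2-\zeta)$. A loss of at most $\varepsilon$ thus forces $\zeta\ge1/4$.

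Since $R\le2$, equation (1) gives $\zeta\le R^M/(48\varepsilon\sqrt N)$. Hence $R^{2M}\ge144\varepsilon^2N\ge\varepsilon^2n$. The result follows from $\ln R\le384\varepsilon$. □

The optimal policy of this SSP is simple. Lemma 3 and the analogue of (2) show that $V^*=\max\{V_r(0),V_s(m)\}$ from every start in the corridor. Both terms are affine in $e^{\lambda C}$, so one cost threshold per state gives exact optimality. The lower bound arises because a schedule makes all states share their thresholds.

### 3.4 Integer Costs

The corridors use costs of order $1/(|\lambda|n)$. If costs are scaled to integers, these instances need $|\lambda|$ to be polynomially small in $n$. For deterministic policies, a different construction only needs $1/|\lambda|$ to be logarithmic in $n$.

**Theorem 3 (Lower Bound for Integer Costs).** *Consider eGUBS with $\lambda<0$ and $K\ge1$, and suppose that*
$$N=\Big\lfloor\min\Big\{\log_4n-1,\ \frac1{8|\lambda|}\Big\}\Big\rfloor\ge1.$$
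*There is an SSP with at most $n$ states and positive integer costs in which every deterministic $M$-point policy with $M\le N/2$ has loss greater than $1/768$.*

*Proof.* Let $a=\lfloor1/(8|\lambda|N)\rfloor$ and $b=2a$, so that $1/16<Nw\le1/8$. Take $p$ as in Lemma 3, and set
$$H=\lceil3/|\lambda|\rceil,\qquad \bar y=e^{\lambda(2N+2)a},\qquad q=\frac{K+\kappa\bar y}{K+\bar y}.$$
Then $\bar y\ge e^{-1/2}>1/2$ and $q\ge1/2$.

The SSP has one state for each binary word of length at most $N$. The empty word is an exit state. The word $0z$ is a waiting state of cost $a$ with successor $z$. The word $1z$ is a choice state with successor $z$.

For each word $z$ of length $N$ and each $X\in\{0,\dots,N\}$, we add a waiting state $e_{z,X}$ of cost $(N+1-X)a$ with successor $z$. Including the goal and the dead end, there are $(N+3)2^N+1\le4^{N+1}\le n$ states.

Given the policy, we build one of its failure-free runs backwards. Begin with the empty word $z$ and the accumulated cost $t=(2N+1)a$, and repeat the following step $N$ times.

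- If $t-2a$ and $t-a$ lie in the same schedule interval, the policy takes the same action at $1z$ for both costs. Replace $(z,t)$ by $(1z,t-a)$ if that action is *fast*, and by $(1z,t-2a)$ if it is *slow*.
- Otherwise replace $(z,t)$ by $(0z,t-a)$.

Before each step we have $t\ge3a$. In both cases, the policy leads from the new pair to the old one unless a failure occurs. The second case requires a schedule point in $[t-2a,t-a)$. These intervals are disjoint for different steps, so the final word has $m\ge N-M\ge N/2$ choice states.

If $X$ of the chosen actions are *slow*, the final value of $t$ is $(N+1-X)a$. We have thus built the failure-free run from $(e_{z,X},0)$. It reaches the exit with cost $(2N+1)a$, so $y(X)=\bar y$, and $V_r(X)=V_s(X)$ by the choice of $q$.

Both parts of Lemma 3 now bound the value of the policy. The loss at $e_{z,X}$ is at least
$$\max\{X,m-X\}\frac w{12}\ge\frac{Nw}{48}>\frac1{768}.\qquad□$$

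## 4 An Algorithm with Logarithmically Many Schedule Points

We now match the logarithmic bound. The algorithm first computes $M+1$ stationary policies for an auxiliary problem, and then draws the schedule at random.

### 4.1 The Random-Schedule Algorithm

**Definition 6 (Clock Problem).** The agent moves in the SSP while carrying at most $M$ live clocks. Each live clock independently survives an action of cost $c$ with probability $e^{\lambda c}$. Reaching a goal with $j$ live clocks pays $K+j/M$. A run that reaches no goal pays 0.

Set $W_j(s)=K+j/M$ at goal states, and $W_0=KP^*$. For $j=1,\dots,M$ and $s\notin\mathcal G$, define
$$W_j(s)=\max_{a\in\mathcal A}\sum_{s'}P(s,a,s')\sum_{i=0}^j\binom ji x_{s,a}^{\,i}(1-x_{s,a})^{j-i}\,W_i(s'),\tag{3}$$
where $x_{s,a}=e^{\lambda c(s,a)}$. Given $W_0,\dots,W_{j-1}$, this is a discounted Bellman equation for $W_j$ with contraction modulus at most $\max_{s,a}x_{s,a}^{\,j}<1$. It has a unique solution, which is non-negative. The function $W_0$ also satisfies (3).

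**Algorithm 1 (Random Schedule).**

1. Let $\pi_0$ be a MAXPROB policy.
2. For $j=1,\dots,M$, solve (3) and let $\pi_j(s)$ be a maximizing action.
3. Draw $M$ independent exponential variables of rate $|\lambda|$, and sort them into a schedule $\tau_1<\dots<\tau_M$.
4. Return the policy $\pi(s,C)=\pi_{J(C)}(s)$, where $J(C)=|\{i:\tau_i\ge C\}|$.

The output is a deterministic $M$-point policy. The algorithm solves one MAXPROB problem and $M$ discounted problems on the original state space, and it does not use $C_{max}$.

### 4.2 Theoretical Results about the Algorithm

**Lemma 4 (Values of the Clock Problem).** *With $j$ live clocks at $s$, no policy earns more than $W_j(s)$ in expectation, even if it observes the individual clocks and uses extra randomness. Following $\pi_i$ whenever $i$ clocks are alive earns exactly $W_j(s)$. Moreover, for $j\ge1$,*
$$0\le W_j(s)-W_{j-1}(s)\le1/M.\tag{4}$$

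*Proof.* Let $j_t$ be the number of live clocks at step $t$. By (3), under any policy the process $W_{j_t}(s_t)$, stopped at the goal, is a bounded non-negative supermartingale. It equals the payoff when a goal is reached, which gives the upper bound.

Under the stated policy the process is a martingale until a goal is reached or no clock is alive. One of these events occurs in finite time almost surely. In the second case $\pi_0$ then earns $W_0$, so the upper bound is attained.

An agent with $j$ clocks can ignore one of them and earn at least $W_{j-1}(s)$. An agent with $j-1$ clocks can simulate one more and earn at least $W_j(s)-1/M$. This proves (4). □

Fix a start $(s,C)$. For the policy returned by Algorithm 1, define
$$Y=\mathrm E\big[(K+J(T)/M)\,\mathbf 1\{T<\infty\}\ \big|\ \tau_1,\dots,\tau_M\big].$$
This is a function of the schedule.

Regard each of the $M$ exponential variables as a clock that is alive until the accumulated cost exceeds it. By memorylessness, averaging over the schedule gives exactly the clock problem. Hence $\mathrm EY=\mathrm EW_{J(C)}(s)$.

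A policy that ignores the clocks earns its eGUBS value in the clock problem, because $\mathrm EJ(t)/M=e^{\lambda t}$ for every $t$. Lemma 4 therefore gives
$$\mathrm EY\ge V^*(s,C).\tag{5}$$

Moving one schedule point while keeping the others fixed can change the whole remainder of a run. To prove concentration, we instead reveal the points in increasing order and average over those not yet revealed.

**Lemma 5 (Concentration over Schedules).** *For $0<\eta\le1$,*
$$\Pr(Y\le\mathrm EY-\eta)\le e^{-\eta^2M/12}.$$

*Proof.* With $\tau_0=0$, the variables $Z_k=(M-k+1)|\lambda|(\tau_k-\tau_{k-1})$ are independent and exponential with mean 1. Fix $k$, condition throughout on $Z_1,\dots,Z_{k-1}$, and let
$$\varphi(z)=\mathrm E[Y\mid Z_k=z],\qquad\psi(z)=\mathrm E[Y\mid Z_k>z].$$
We claim that
$$0\le\psi(z)-\varphi(z)\le1/M.\tag{6}$$

Put $j=M-k+1$ and $t=\tau_{k-1}+z/(j|\lambda|)$. Under both conditions, $J$ is the same function on $[0,t]$. Beyond $t$ there are $j-1$ points if $Z_k=z$, and $j$ points if $Z_k>z$. In both cases their excesses over $t$, taken in random order, are independent exponential variables of rate $|\lambda|$.

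Stop the run when it reaches a goal or when its accumulated cost first exceeds $t$, which may be at the start. Costs are bounded away from zero, so the run does stop. The stopped pair $(s',C')$ has the same distribution under both conditions and is independent of the points beyond $t$.

If $C'\le t$, then $s'$ is a goal and the two payoffs are equal. Otherwise the expected payoff is $\mathrm EW_I(s')$, where $I$ is binomial with success probability $e^{\lambda(C'-t)}$ and with $j-1$ or $j$ trials, respectively. Couple these two variables by adding one trial. Then (4) gives (6).

Since $\psi(z)=e^z\int_z^\infty\varphi(r)e^{-r}dr$, we have $\psi'=\psi-\varphi$ almost everywhere. By (6), $0\le\psi(z)-\psi(0)\le z/M$. The $k$-th increment of the Doob martingale of $Y$ is $D_k=\varphi(Z_k)-\psi(0)$, so
$$-1/M\le D_k\le Z_k/M.$$
Its conditional mean is 0, and its conditional second moment is at most $(1+\mathrm EZ_k^2)/M^2=3/M^2$.

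For $0\le h\le M$ we have $-hD_k\le1$. The inequality $e^v\le1+v+v^2$, valid for $v\le1$, gives
$$\mathrm E\big[e^{-hD_k}\mid Z_1,\dots,Z_{k-1}\big]\le e^{3h^2/M^2}.$$
Consequently $\Pr(Y\le\mathrm EY-\eta)\le e^{-h\eta+3h^2/M}$. Take $h=\eta M/6$. □

**Theorem 4 (Upper Bound).** *Consider eGUBS with any $\lambda<0$ and $K>0$, and any SSP with positive real costs. Let $\mathcal I$ be a finite set of starts, let $\varepsilon,\delta\in(0,1)$, and suppose that*
$$M\ge\frac{48}{\varepsilon^2}\ln\frac{|\mathcal I|+2}{\delta}.$$
*With probability at least $1-\delta$, the policy returned by Algorithm 1 satisfies $V^\pi(s,C)\ge V^*(s,C)-\varepsilon$ for all $(s,C)\in\mathcal I$.*

*Proof.* By (5) and Lemma 5, we have $Y\ge V^*(s,C)-\varepsilon/2$ for all starts in $\mathcal I$, except with probability at most $|\mathcal I|e^{-\varepsilon^2M/48}$.

The function $J(t)/M$ is the empirical survival function of $M$ independent samples. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives
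$$\Pr\Big(\sup_{t\ge0}\big|J(t)/M-e^{\lambda t}\big|>\varepsilon/2\Big)\le2e^{-\varepsilon^2M/2}.$$
Outside this event, $V^\pi(s,C)\ge Y-\varepsilon/2$ for every start. The two failure probabilities sum to at most $\delta$. □

**Corollary 1 (Real or Rational Costs).** *Fix $K>0$, $\lambda<0$ and $0<\varepsilon<K/(2K+1)$. The least $M$ such that every SSP with at most $n$ states has an $M$-point policy of eGUBS loss at most $\varepsilon$ is $\Theta(\log n)$. This holds for real or rational costs, and for deterministic or randomized policies.*

*Proof.* Combine Theorem 1 with Theorem 4 for $\mathcal I=\mathcal S\times\{0\}$ and $\delta=1/2$. □

**Corollary 2 (Integer Costs).** *Fix $0<\varepsilon\le1/768$ and let $K\ge1$. For positive integer costs and deterministic policies, the corresponding least $M$ is $\Theta(\min\{\log n,1/|\lambda|\})$, whenever this minimum exceeds an absolute constant.*

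*Proof.* Theorem 3 gives the lower bound, and Theorem 4 gives the bound $O(\log n)$.

For the bound $O(1/|\lambda|)$, take the schedule $0,1,\dots,M-1$ with $M=\lceil\ln(1/\varepsilon)/|\lambda|\rceil$. For integer costs there is a deterministic optimal policy that depends only on the state and the accumulated cost (Freire, Delgado, and Reis 2019). Follow it while $C<M$, and follow a MAXPROB policy afterwards. At the switch, the value obtained is at least $KP^*(s)\ge V^*(s,C)-e^{\lambda M}$. The loss is therefore at most $\varepsilon$. □

The logarithm is the price of a guarantee at every state. By (5) and the Dvoretzky–Kiefer–Wolfowitz inequality, the expected loss of Algorithm 1 at each fixed state is $O(M^{-1/2})$. Thus $O(\varepsilon^{-2})$ points suffice when the loss is averaged over a known initial distribution, as in the combinatorial search of Freire, Delgado, and Reis. The same number suffices in expectation if the schedule is drawn again for every run.

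## 5 Conclusion

At a fixed small loss, any eGUBS problem can be solved from every state by $O(\log|\mathcal S|)$ stationary policies and one stored schedule, however large $C_{max}$ is. No way of choosing the schedule or the stationary policies improves on this order in the worst case. A random schedule, combined with the policies of the clock problem, already attains it.

The lower bounds concern a fixed schedule shared by all states. They do not apply to policies with separate thresholds for each state, which solve the corridor of Theorem 2 exactly with one threshold each.

We have not determined the dependence on the accuracy. For real costs, $K\ge1$, small $\varepsilon$ and $n\ge\varepsilon^{-3}$, the worst-case number of points lies between $\Omega(\varepsilon^{-1}\log n)$ and $O(\varepsilon^{-2}\log n)$.
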